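\documentclass[reqno,12pt]{amsart}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lv}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1 (#2).}}

\title[Optimal Local Orders of Yau-Type Methods]
{Optimal Local Orders of Yau-Type Methods: Lower Bounds and Superquadratic Affine Normal Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
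Yau's affine normal descent (YAND) takes its search direction from the level set through the current iterate and converges quadratically. We determine how far this order can be raised by deterministic methods that see only the function values and level sets at their own iterates and perform one exact search per iteration. The objectives are strongly convex, the dimension is at least two, and memory is unlimited.
Suppose first that each level set is seen to third order at the iterate, as in YAND, and that the search line passes through the current iterate. Then the optimal $R$-order on $C^4$ objectives is the real root $2.2055\ldots$ of $\omega^3=2\omega^2+1$. It is attained by an affine-covariant secant correction of the affine normal.
If entire level sets are seen, the optimal order on $C^s$ objectives is an explicit algebraic number, equal to $2$, $1+\sqrt2$, $1+\sqrt3$ for $s=3,4,5$, and on analytic objectives it is exactly $3$. These orders are attained by extrapolating centroids of sublevel sets. They cannot be exceeded even when all level sets are round spheres and exact minimization over hyperplanes is allowed.
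\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The local speed of an optimization method is limited by the information from which its steps are built. For methods based on Taylor models, more derivatives give a higher order: Newton's method is quadratic, Halley's method is cubic, and so on. Much less is known about methods that read their directions from the shape of level sets.

Consider the problem
\[
\min_{x\in\R^{n+1}} f(x),\qquad n\ge1,
\]
with $f$ smooth and strongly convex, and let $\Lv_k=\{x:f(x)=f(x_k)\}$ be the level set through the iterate $x_k$. Cheng--Cheng--Yau \cite{CCY} proposed to search along the affine normal of $\Lv_k$, a line determined by the third-order shape of $\Lv_k$ at $x_k$. Niu--Sheshmani--Yau \cite{NSY} developed this idea into \emph{Yau's affine normal descent} (YAND), established its local quadratic convergence, and gave the name \emph{Yau-type} to methods built on level-set geometry. Section~8 of their paper asks whether this geometry can support a higher order, and sets Halley-type corrections aside as a different class of algorithms. We study the sharp form of their question:

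\smallskip
\emph{What is the highest order of convergence that can be extracted from the level sets through the iterates?}
\smallskip

The obstacle is that small level sets are nearly ellipsoids, but their centers drift. At distance $r$ from the minimizer the drift is of order $r^2$, and a single level set does not reveal it. It has to be estimated by comparing several level sets, which a fast method visits at very different scales and from different directions.

We show that third-order shapes suffice for such a comparison. A certain combination of two traces of the cubic form of a level set, taken relative to the line to the minimizer, is to leading order the same at all nearby points with a common tangent subspace. Measuring it at the last two iterates and imposing it at the current one gives the error bound $r_{k+1}\le Cr_k^2r_{k-2}$, where $r_k$ is the distance from $x_k$ to the minimizer. The resulting order is optimal for this kind of method on $C^4$ objectives. Seeing more of each level set helps, but never beyond order three.

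Later work on YAND concerns the computation of the affine normal \cite{NSY2} and applications \cite{WNSY}. We know of no earlier superquadratic Yau-type method and no earlier limit on the order of such methods. Scheinberg--Xiong \cite{SX} prove global sublinear lower bounds for methods confined to the span of Euclidean normals of level sets, which is a different regime.

The closest earlier results concern scalar equations. Brent--Winograd--Wolfe \cite{BWW} proved that root-finding with $d$ derivatives and unlimited memory has maximal order $d+2$. From that theory we borrow the device of perturbing the problem by products that vanish on all earlier data. Our centroid method is a Richardson-type extrapolation, and for odd $s$ its orders are those of Traub's interpolatory iterations with one derivative \cite{Traub}. The new ingredients are the trace identity, the secant method built on it, and the two families of hard objectives.

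Our results, all for deterministic methods with exact searches on strongly convex objectives, are the following.
\begin{itemize}
\item We construct \emph{secant affine normal descent}. Each iteration acquires the same geometric data as YAND and performs one line search from the current iterate. Its order on $C^4$ objectives is $2.2055\ldots$
\item We prove that no method with these data and searches has a higher order on $C^4$ objectives.
\item For methods that see entire level sets, we determine the optimal order $\omega_s$ on $C^s$ objectives for every $s\ge3$. In particular, YAND is optimal under the $C^3$ hypothesis of \cite{NSY}.
\item On analytic objectives the optimal order of such methods is $3$, whereas YAND remains exactly quadratic.
\end{itemize}
Table~\ref{tab} compares the methods.

\begin{table}[ht]
\centering\small
\caption{Local orders with one exact line search per iteration.}
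\label{tab}
\begin{tabular}{lllll}
\toprule
Method & Level-set data & Class & Order & Optimal among\\
\midrule
YAND & current $3$-jet & $C^3$ & $2$ & all Yau-type\\
Secant affine normal & last three $3$-jets & $C^4$ & $2.2055\ldots$ & third-order\\
Centroid extrapolation & last $\lfloor s/2\rfloor$ level sets & $C^s$ & $\omega_s$ & all Yau-type\\
Centroid extrapolation & all past level sets & analytic & $3$ & all Yau-type\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:model} defines the two classes of methods and states the main theorems. Section~\ref{sec:secant} introduces and analyzes the secant method, and Section~\ref{sec:lower3} proves that it is optimal. Section~\ref{sec:centroid} treats centroid extrapolation. Section~\ref{sec:sphere} proves the matching lower bounds, and Section~\ref{sec:end} concludes.

\section{Yau-type methods and their local order}\label{sec:model}

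\subsection{Objectives and methods}

Fix $n\ge1$. For $s\in\{3,4,\dots,\infty\}$ and $M\ge1$, let $\F^s(M)$ consist of all $f\in C^s(\R^{n+1})$ such that $M^{-1}I\preceq\nabla^2f\preceq MI$ everywhere and
\[
\|D^jf(x)\|\le M^jj!\qquad\text{for all integers }3\le j\le s\text{ and all }\|x-x^\star\|\le1/M .
\]
Here $x^\star$ is the minimizer of $f$. The members of $\F^\infty(M)$ are analytic near $x^\star$, and we call $\F^\infty$ the analytic class.

For $x\ne x^\star$, let $\nu_x=\nabla f(x)/\|\nabla f(x)\|$ and let $T_x=\nu_x^\perp$, viewed as a linear subspace. At an iterate $x_k$ we write $\nu_k$, $T_k$ and $r_k=\|x_k-x^\star\|$. A run that reaches $x^\star$ stays there.

\begin{definition}[Yau-type method]
A \emph{Yau-type method} is a deterministic rule which, given $x_j$, $f(x_j)$ and $\Lv_j$ for all $j\le k$, selects a nonempty closed convex set $A_k$ contained in a hyperplane. The next iterate is the minimizer of $f$ on $A_k$.
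\end{definition}

Thus $A_k$ may be a point, a ray, a line or a whole hyperplane. The rule need not be continuous, computable or invariant.

Two hypersurfaces through $x$ have the same \emph{$3$-jet} at $x$ if they have the same tangent space there and their graphs over it differ by $o(\|v\|^3)$.

\begin{definition}[Third-order method]
A Yau-type method is a \emph{third-order method} if $A_k$ is always a line through $x_k$ and depends on each $\Lv_j$ only through its $3$-jet at $x_j$.
\end{definition}

YAND with exact line search is a third-order method. So is every method that builds its direction from past affine normals, tangent spaces and steps and then performs an exact line search.

\begin{definition}[Local order]
A method has \emph{order} $\omega>1$ on $\F^s$ if for every $M$ there is $\rho>0$ such that each run with $f\in\F^s(M)$ and $r_0\le\rho$ satisfies $r_k=O(\exp(-c\,\omega^k))$ for some $c>0$. The constants in this last estimate may depend on the run.
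\end{definition}

\subsection{Main results}

Let $\varsigma=2.2055\ldots$ be the real root of $\varsigma^3=2\varsigma^2+1$.

\begin{theorem}[Optimal order of third-order methods]\label{thm:A}
For every $n\ge1$, the largest order of a third-order method on $\F^4$ is $\varsigma$.
\end{theorem}

For finite $s$ put $m=\lfloor s/2\rfloor$ and
\[
c_1=\dots=c_{m-1}=2,\qquad c_m=s+1-2m\in\{1,2\},\qquad c_i=0\quad(i>m).
\]
For $s=\infty$ put $c_i=2$ for all $i\ge1$. In every case $c_1=2$. Let $\omega_s>1$ be the solution of
\begin{equation}\label{eq:omega}
\sum_{i\ge1}c_i\,\omega_s^{-i}=1 .
\end{equation}
Then $\omega_3=2$, $\omega_4=1+\sqrt2$, $\omega_5=1+\sqrt3$, $\omega_6=2.831\ldots$, and $\omega_s$ increases to $\omega_\infty=3$.

\begin{theorem}[Optimal order of Yau-type methods]\label{thm:B}
For every $n\ge1$ and $3\le s\le\infty$, the largest order of a Yau-type method on $\F^s$ is $\omega_s$. It is attained with search lines through the current iterate.
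\end{theorem}

Theorem~\ref{thm:A} follows from Theorems~\ref{thm:secant} and~\ref{thm:lower3}. Theorem~\ref{thm:B} follows from Theorems~\ref{thm:centroid} and~\ref{thm:lower}.

\subsection{Conventions}

The methods of Sections~\ref{sec:secant} and~\ref{sec:centroid} use no function values and commute with invertible affine changes of variables. In those two sections we may therefore assume, after enlarging $M$, that
\[
x^\star=0,\qquad f(0)=0,\qquad\nabla^2f(0)=I .
\]
There, implied constants and the meaning of ``small'' depend only on $n$, $s$ and $M$ unless stated otherwise. Comparing function values gives
\begin{equation}\label{eq:search}
r_{k+1}\le M\|z\|\qquad\text{for every }z\in A_k .
\end{equation}

\section{Secant affine normal descent}\label{sec:secant}

\subsection{A trace form of the level set}

Let $x\ne0$ and let $d$ be a descent vector at $x$, so that $\gamma:=-\langle\nabla f(x),d\rangle>0$. Near $x$, the level set through $x$ consists of the points
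\[
x+v+\Phi(v)\,d,\qquad\Phi(v)=\tfrac12h[v,v]+\tfrac16K[v,v,v]+o(\|v\|^3),\qquad v\in T_x,
\]
where $h$ and $K$ are symmetric forms and $h\succ0$. For a subspace $V\subseteq T_x$ of dimension $q\ge1$ and $v\in V$, put $\tr_VK[v]=\sum_iK[e_i,e_i,v]$, where $(e_i)$ is an $h$-orthonormal basis of $V$. The affine normal is the direction $d$ for which $\tr_{T_x}K=0$. This is the classical apolarity condition \cite{NS}.

We define a linear form on $V$ by
\begin{equation}\label{eq:Jdef}
\boxed{\quad J_x^V(d):=\tr_{T_x}K\big|_V-\frac{n+4}{q+2}\,\tr_VK .\quad}
\end{equation}
It depends only on $d$, $V$ and the $3$-jet of the level set, and its construction commutes with invertible affine maps. Since $J_x^{T_x}(d)=-\frac2{n+2}\tr_{T_x}K$, the YAND direction is the solution of $J_x^{T_x}(d)=0$.

\begin{lemma}[Derivative formula]\label{lem:formula}
Let $H=\nabla^2f(x)$, and take traces of $D^3f(x)$ with respect to $H$. For $v\in V$,
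\begin{equation}\label{eq:J}
J_x^V(d)[v]=\tr_{T_x}D^3f(x)[v]-\frac{n+4}{q+2}\tr_VD^3f(x)[v]-\frac{2H[d,v]}{\gamma}.
\end{equation}
In particular, $J_x^V(d)$ is unchanged by positive rescaling of $d$.
\end{lemma}

\begin{proof}
Expanding $f(x+v+\Phi(v)d)=f(x)$ to third order gives
\[
\gamma h[v,v]=H[v,v],\qquad\gamma K[v,v,v]=D^3f(x)[v,v,v]+3H[d,v]\,h[v,v].
\]
Polarizing and taking the trace over $V$, we obtain
\[
\tr_VK[v]=\tr_VD^3f(x)[v]+(q+2)H[d,v]/\gamma .
\]
Insert this identity and its case $V=T_x$ into \eqref{eq:Jdef}.
\end{proof}

Because $\langle\nabla f(x),x\rangle>0$, every descent ray from $x$ meets the linear subspace $T_x$ in exactly one point $p$. We call $p$ the \emph{target} of the ray. By \eqref{eq:J},
\begin{equation}\label{eq:aim}
H[p,v]=\tfrac12\langle\nabla f(x),x\rangle\,\bigl(J_x^V(-x)-J_x^V(p-x)\bigr)[v],\qquad p\in T_x,\ v\in V .
\end{equation}
Aiming at the minimizer therefore amounts to estimating $J_x^V(-x)$. YAND uses the estimate zero for $V=T_x$. This gives the quadratic rate of \cite{NSY}, in the form that we need.

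\begin{lemma}[One YAND step]\label{lem:yand}
There is $\Lambda=\Lambda(n,M)$ such that, for $f\in\F^3(M)$ and small $r_k$, a YAND step with exact line search satisfies $r_{k+1}\le\Lambda r_k^2$.
\end{lemma}

\begin{proof}
Let $x=x_k$ and $r=r_k$. Then $\langle\nabla f(x),x\rangle=r^2(1+O(r))$. For $v\in T_x$ we have $H[x,v]=\langle Hx-\nabla f(x),v\rangle=O(r^2\|v\|)$. Hence $J_x^{T_x}(-x)=O(1)$ by \eqref{eq:J}. By \eqref{eq:aim} the target of the affine normal is $O(r^2)$, and \eqref{eq:search} applies.
\end{proof}

\subsection{Independence of the base point}

Let $S=D^3f(0)$, with traces taken in the Euclidean metric. For a subspace $V\subseteq\R^{n+1}$ of dimension $q\ge1$, put
\[
b_V[v]:=\tr_{\R^{n+1}}S[v]-\frac{n+4}{q+2}\tr_VS[v],\qquad v\in V .
\]

\begin{lemma}[Trace identity]\label{lem:key}
Let $f\in\F^4(M)$, let $r=\|x\|>0$ be small, and let $p\in\R^{n+1}$ satisfy $\|p\|\le\Lambda r^2$. For every nonzero subspace $V\subseteq T_x$ and every $v\in V$,
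\[
J_x^V(p-x)[v]=b_V[v]-\frac{2\langle p,v\rangle}{r^2}+O(r\|v\|).
\]
\end{lemma}

\begin{proof}
Take $\|v\|=1$. Taylor's formula gives
\[
\nabla f(x)=x+\tfrac12S[x,x,\cdot]+O(r^3),\quad H=I+S[x,\cdot,\cdot]+O(r^2),\quad D^3f(x)=S+O(r).
\]
Hence $\nu_x=x/r+O(r)$, and the vector $d=p-x$ has $\gamma=r^2(1+O(r))$. Since $v\perp\nabla f(x)$,
\[
H[x,v]=\langle Hx-\nabla f(x),v\rangle=\tfrac12r^2S[\nu_x,\nu_x,v]+O(r^3).
\]
Also $H[p,v]=\langle p,v\rangle+O(r^3)$. Formula \eqref{eq:J} becomes
\[
J_x^V(p-x)[v]=\tr_{T_x}S[v]+S[\nu_x,\nu_x,v]-\frac{n+4}{q+2}\tr_VS[v]-\frac{2\langle p,v\rangle}{r^2}+O(r).
\]
The first two terms add up to $\tr_{\R^{n+1}}S[v]$.
\end{proof}

\begin{remark}[Why the coefficient is $n+4$]
This coefficient makes the last term of \eqref{eq:J} supply exactly the normal entry that is missing from the tangential trace. The leading term $b_V$ then no longer involves $x$. It can be measured at an old iterate and used at a new one, provided that $V$ is tangent at both.
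\end{remark}

\subsection{The algorithm}

Secant affine normal descent proceeds as follows.
\begin{enumerate}
\item Compute $x_1$ and $x_2$ by YAND with exact line search.
\item For $k=2,3,\dots$:
\begin{enumerate}
\item Put $u=x_{k-1}-x_k$, $u'=x_{k-2}-x_{k-1}$ and $W=T_k\cap T_{k-1}$. Let $\bar u$ be the projection of $u$ onto $T_{k-2}$ along $u'$.
\item Find a descent vector $d_k$ at $x_k$ that satisfies the secant conditions
\begin{align}
J_{x_k}^{W}(d_k)&=J_{x_{k-1}}^{W}(x_k-x_{k-1}),\label{eq:sec1}\\
J_{x_k}^{\R u}(d_k)[u]&=J_{x_{k-2}}^{\R\bar u}(x_k-x_{k-2})[\bar u].\label{eq:sec2}
\end{align}
If $n=1$, then $W=\{0\}$ and \eqref{eq:sec1} is omitted.
\item Let $x_{k+1}$ minimize $f$ on $x_k+\R d_k$.
\end{enumerate}
\end{enumerate}

The iteration is well defined. Each step strictly decreases $f$, so by convexity $x_i-x_j$ is a descent vector at $x_j$ whenever $i>j$. Together with exact line search, this gives $u\in T_k\setminus T_{k-1}$ and $u'\in T_{k-1}\setminus T_{k-2}$. Hence $T_k=W\oplus\R u$, and $\bar u$ exists and is nonzero.

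Write $d_k=d_{\mathrm{AN}}(x_k)+e$, where $d_{\mathrm{AN}}(x_k)$ is an inward affine normal and $e\in T_k$. By \eqref{eq:J}, the secant conditions prescribe $\nabla^2f(x_k)[e,\cdot]$ on $W$ and on $\R u$. They therefore determine $e$ uniquely, through one linear system with the tangent Hessian. By \eqref{eq:Jdef}, the result is a third-order method.

\subsection{Local convergence}

\begin{theorem}[Superquadratic convergence]\label{thm:secant}
For every $M$ there are $\rho,C>0$ such that, for $f\in\F^4(M)$ and $r_0\le\rho$, secant affine normal descent satisfies
\[
r_{k+1}\le C\,r_k^2\,r_{k-2}\qquad(k\ge2).
\]
Consequently it has order $\varsigma$ on $\F^4$.
\end{theorem}

\begin{proof}
Assume $\Lambda r_0\le\frac12$. Let $k\ge2$, and suppose that $r_{j+1}\le\Lambda r_j^2$ for all $j<k$. For $k=2$ this holds by Lemma~\ref{lem:yand}. Put $\delta=r_{k-2}$, so that $r_{k-1}=O(\delta^2)$ and $r_k=O(\delta^4)$.

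\step1{Geometry of the last two steps}
Since $\nu_j=x_j/r_j+O(r_j)$,
\[
u/\|u\|=\nu_{k-1}+O(\delta),\qquad u'/\|u'\|=\nu_{k-2}+O(\delta).
\]
As $u'\perp\nu_{k-1}$, it follows that $\langle u,\nu_{k-2}\rangle=O(\delta\|u\|)$. Hence $\bar u=u+O(\delta\|u\|)$. As $W\perp\nu_{k-1}$, the two projections of the splitting $T_k=W\oplus\R u$ have norm $O(1)$.

\step2{The right-hand sides}
Let $v\in W$. Since $v\in T_k$, we have $\langle x_k,v\rangle=O(r_k^2\|v\|)$. Lemma~\ref{lem:key} at $x_{k-1}$, with $p=x_k$, gives
\[
J_{x_{k-1}}^W(x_k-x_{k-1})[v]=b_W[v]+O\bigl((r_k^2/r_{k-1}^2+r_{k-1})\|v\|\bigr)=b_W[v]+O(\delta\|v\|).
\]
The same lemma at $x_{k-2}$, again with $p=x_k$, gives
\[
J_{x_{k-2}}^{\R\bar u}(x_k-x_{k-2})[\bar u]=b_{\R\bar u}[\bar u]+O\bigl((r_k/\delta^2+\delta)\|u\|\bigr)=b_{\R u}[u]+O(\delta\|u\|).
\]
The last equality uses Step~1 and the Lipschitz continuity of
\[
v\longmapsto b_{\R v}[v]=\tr_{\R^{n+1}}S[v]-\tfrac{n+4}3\,S[v,v,v]/\|v\|^2 .
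\]

\step3{The new target}
Lemma~\ref{lem:key} at $x_k$, with $p=0$, shows that $J_{x_k}^V(-x_k)=b_V+O(r_k)$ for $V=W$ and $V=\R u$. By Step~2 and the secant conditions,
\[
J_{x_k}^V(-x_k)-J_{x_k}^V(d_k)=O(\delta)
\]
for both subspaces. Let $p\in T_k$ be the target of the ray along $d_k$. By \eqref{eq:aim},
\[
\nabla^2f(x_k)[p,v]=O(r_k^2\delta\|v\|)
\]
for $v\in W$ and for $v\in\R u$. By Step~1 this holds for all $v\in T_k$. Taking $v=p$ gives $\|p\|=O(r_k^2\delta)$, and \eqref{eq:search} yields $r_{k+1}\le Cr_k^2r_{k-2}$. If $Cr_0\le\Lambda$, this also closes the induction.

\step4{The order}
Take $B\ge1$ with $B^2\ge C$ and put $a_k=-\log(Br_k)$. Then $a_{k+1}\ge2a_k+a_{k-2}$ for $k\ge2$. For small $r_0$ we have $a_0,a_1,a_2\ge\varsigma^2$, so $a_k\ge\varsigma^k$ for all $k$.
\end{proof}

\section{Can a third-order method be faster?}\label{sec:lower3}

One might hope to replace $r_{k-2}$ by $r_{k-1}$ in Theorem~\ref{thm:secant}. The obstruction is a single cubic polynomial. Let
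\[
\ell_j(x)=\langle\nu_j,x-x_j\rangle
\]
be the affine function that defines the tangent plane at $x_j$. Adding a multiple of $\ell_k^2\ell_{k-1}$ to $f$ changes neither of the last two $3$-jets, but it changes the direction from $x_k$ to the minimizer. Hiding it from the older iterates within a bounded $C^4$ norm costs only a factor $r_{k-2}$.

We write $\|\psi\|_{C^j}=\max_{i\le j}\sup\|D^i\psi\|$.

\begin{theorem}[Lower bound for third-order methods]\label{thm:lower3}
Let $0<\eta\le10^{-4}$ and $0<\|x_0\|\le\frac14$. For every third-order method there are $f\in\F^4(2)$ and $C>0$ such that
\[
\bigl\|f-\tfrac12\|\cdot\|^2\bigr\|_{C^4}\le\eta,\qquad r_0\le2\|x_0\|,\qquad r_k\ge\exp(-C\varsigma^k)\quad\text{for all }k\ge0 .
\]
This remains true if the method also receives the gradients $\nabla f(x_j)$.
\end{theorem}

\begin{proof}
We start from $f_0=\frac12\|\cdot\|^2$ and construct smooth functions
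\[
f_{k+1}=f_k\pm\varepsilon_k\psi_k,\qquad\varepsilon_k=\varepsilon2^{-k},\qquad\|\psi_k\|_{C^4}\le C_0,
\]
where $C_0$ depends only on $n$. Choose $0<\varepsilon\le10^{-3}$ with $2C_0\varepsilon\le\eta$, so that $\|f_k-f_0\|_{C^4}\le\eta$ for every $k$.

\step1{The state at stage $k$}
Suppose that $x_0,\dots,x_k$ are the iterates on $f_k$ and that none of them is its minimizer $z$. In Steps 1--4, the symbols $r_j=\|x_j-z\|$, $\nu_j$, $T_j$, $\ell_j$ and $\Lv_j$ refer to $f_k$. We have
\begin{equation}\label{eq:near}
\|\nabla f_k(x_j)-(x_j-z)\|\le\eta r_j,\qquad\|\nu_j-(x_j-z)/r_j\|\le2\eta .
\end{equation}
The values $f_k(x_j)$ do not increase with $j$. Hence $r_j<2r_i$ for $i\le j$, and in particular all $r_j\le1$. The data at $x_0,\dots,x_k$ determine the next search line $A_k$.

\step2{The perturbation}
Define a radius $R$ and an affine function $\ell$ as follows.
\begin{itemize}
\item \emph{Case A: $k\ge2$ and $r_k\le r_{k-1}/2$.} Put $R=r_{k-2}$ and $\ell=\ell_{k-1}$.
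\item \emph{Case B: otherwise.} Put $R=r_k$ and $\ell(x)=\langle v,x-z\rangle$ for a unit vector $v\in T_k$.
\end{itemize}
Fix a smooth function $\chi$ on $\R^{n+1}$ that equals $1$ on $\|y\|\le\frac14$ and vanishes on $\|y\|\ge\frac12$. Set
\[
\psi_k(x)=R\,\ell_k(x)^2\,\ell(x)\,\chi\bigl((x-z)/R\bigr).
\]
On the support of $\psi_k$ we have $|\ell_k|,|\ell|\le3R$. Thus $\|D^i\psi_k\|\le C_0R^{4-i}\le C_0$ for $i\le4$.

Let $P$ be the orthogonal projection onto $T_k$. We claim that
\begin{equation}\label{eq:angle}
\|P\nabla\ell\|\ge\tfrac12 .
\end{equation}
This is clear in Case~B. In Case~A, exact line search gives $\ell_k(x_{k-1})=0$. Therefore $|\langle\nu_k,x_{k-1}-z\rangle|=|\langle\nu_k,x_k-z\rangle|\le r_{k-1}/2$. By \eqref{eq:near}, $|\langle\nu_k,\nu_{k-1}\rangle|\le\frac12+2\eta$, which implies \eqref{eq:angle}.

\step3{The perturbation is invisible}
For every $j\le k$,
\begin{equation}\label{eq:invisible}
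\nabla\psi_k(x_j)=0,\qquad\psi_k(x)=O(\|x-x_j\|^4)\quad\text{as }x\to x_j\text{ in }\Lv_j .
\end{equation}
Indeed, $x_j$ lies outside the support of $\psi_k$ for all $j\le k$ in Case~B, and for all $j\le k-2$ in Case~A. For the two remaining indices, note that $\ell_j=O(\|x-x_j\|^2)$ on $\Lv_j$. At $x_k$, the factor $\ell_k^2$ gives \eqref{eq:invisible}. At $x_{k-1}$, both $\ell_{k-1}$ and $\ell_k^2$ vanish to second order on $\Lv_{k-1}$, because $\ell_k(x_{k-1})=0$.

By \eqref{eq:invisible} and the implicit function theorem, the functions $f^\pm=f_k\pm\varepsilon_k\psi_k$ have the same value, gradient and level-set $3$-jet as $f_k$ at each $x_j$. The gradient certifies the outcome of a line search on a strictly convex function. Hence the method produces the same $x_0,\dots,x_k$ and $A_k$ on $f^+$ and on $f^-$.

\step4{One of the two signs delays the method}
Let $x^\pm$ minimize $f^\pm$ on $A_k$. We show that, for at least one sign,
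\begin{equation}\label{eq:delay}
\|\nabla f^\pm(x^\pm)\|\ge\tfrac1{16}\,\varepsilon_kR\,r_k^2 .
\end{equation}
On the ball $\mathcal B=\{\|x-z\|\le r_k/8\}$ the cutoff equals $1$. There $|\ell_k|\le2r_k$, and
\begin{equation}\label{eq:gradpsi}
\nabla\psi_k=R\,(2\ell_k\ell\,\nu_k+\ell_k^2\nabla\ell),\qquad\|\nabla\psi_k\|\le20R^2r_k .
\end{equation}
If $x^\pm\notin\mathcal B$ for some sign, strong convexity gives
\[
\|\nabla f^\pm(x^\pm)\|\ge(1-\eta)r_k/8-\|\nabla f^\pm(z)\|\ge(1-\eta)r_k/8-20\varepsilon r_k\ge r_k/16,
\]
and \eqref{eq:delay} follows.

Assume now that both points lie in $\mathcal B$. Then $\alpha^\pm:=-\ell_k(x^\pm)\ge r_k/2$ by \eqref{eq:near}. We can write $x^\pm=x_k+\alpha^\pm d$, where $\langle\nu_k,d\rangle=-1$ and $1\le\|d\|\le3$. At $x^-$, the derivative of $f^+$ along $d$ equals $2\varepsilon_k\langle\nabla\psi_k(x^-),d\rangle$. Strong convexity along the line therefore gives
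\[
|\alpha^+-\alpha^-|\le4\varepsilon_k\|\nabla\psi_k(x^-)\|\le80\,\varepsilon_kR^2r_k .
\]
Since $P\nabla f_k(x_k)=0$, the function
\[
E(\alpha):=\frac{P\nabla f_k(x_k+\alpha d)}{\alpha}=\int_0^1P\nabla^2f_k(x_k+\lambda\alpha d)\,d\;\mathrm d\lambda
\]
has Lipschitz constant at most $\eta\|d\|^2/2\le5\eta$. By \eqref{eq:gradpsi},
\[
\frac{P\nabla f^+(x^+)}{\alpha^+}-\frac{P\nabla f^-(x^-)}{\alpha^-}
=E(\alpha^+)-E(\alpha^-)+\varepsilon_kR\,(\alpha^++\alpha^-)\,P\nabla\ell .
\]
By \eqref{eq:angle}, the right side has norm at least $(\frac12-400\eta)\varepsilon_kRr_k\ge\frac14\varepsilon_kRr_k$. One of the two terms on the left thus has norm at least $\frac18\varepsilon_kRr_k$. As $\alpha^\pm\ge r_k/2$, this proves \eqref{eq:delay}. We take $f_{k+1}=f^\pm$ and $x_{k+1}=x^\pm$ with that sign, which completes the induction.

\step5{Passage to the limit}
The functions $f_k$ converge in $C^4$ to some $f$ with $\|f-f_0\|_{C^4}\le\eta$. By Step~3, the value, gradient and $3$-jet at $x_j$ do not change after stage $j$. So $(x_j)$ is the run of the method on $f$. By \eqref{eq:near}, $\|\nabla f(x_j)\|$ is within a factor $2$ of $r_j$, at every stage $k\ge j$ and in the limit. In particular $r_0\le2\|x_0\|$.

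Put $a_j=-\log\|\nabla f(x_j)\|$ and let $k\ge2$. In Case~A we have $Rr_k^2=r_k^2r_{k-2}$, and in Case~B we have $Rr_k^2\ge r_{k-1}^3/8$. Hence \eqref{eq:delay} gives
\[
a_{k+1}\le\max\{2a_k+a_{k-2},\,3a_{k-1}\}+C_1(k+1)
\]
for a constant $C_1$. Let $B_k=\max_{j\le k}a_j\varsigma^{-j}>0$. Since $2\varsigma^2+1=\varsigma^3$ and $3<\varsigma^2$, we get $B_{k+1}\le B_k+C_1(k+1)\varsigma^{-k-1}$. Thus $(B_k)$ is bounded, which proves the theorem.
\end{proof}

\section{Centroid extrapolation}\label{sec:centroid}

We now let the method see entire level sets. Only their zeroth and first moments will be needed.

\subsection{The centroid as a function of the volume}

For $x\ne0$, let $\Omega_x=\{f\le f(x)\}$, let $g(x)$ be its centroid, and put $t(x)=(\vol\Omega_x)^{2/(n+1)}$. The number $t(x)$ is comparable to $\|x\|^2$. The next lemma shows that the expansion of $g$ contains only integer powers of $t$.

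\begin{lemma}[Centroid expansion]\label{lem:centroid}
Let $f\in\F^s(M)$ and let $x\ne0$ be small.
\begin{enumerate}
\item[(i)] If $s=\infty$, then $g(x)=\Gamma(t(x))$, where $\Gamma$ is holomorphic and bounded on a disc $|t|<\delta$ and $\Gamma(0)=0$. The radius and the bound depend only on $n$ and $M$.
\item[(ii)] If $s<\infty$, then $g(x)=\Gamma(t(x))+O(t(x)^{(s-1)/2})$, where $\Gamma$ is a polynomial of degree less than $m$ with coefficients $O(1)$ and $\Gamma(0)=0$.
\end{enumerate}
In both cases $\Gamma$ is independent of $x$.
\end{lemma}

\begin{proof}
\step1{The analytic case}
For a unit vector $\theta$, consider the equation
\[
2f(\epsilon\varrho\theta)/\epsilon^2=1 .
\]
Its left side is holomorphic in $(\epsilon,\varrho)$ near $(0,1)$ and equals $\varrho^2+O(\epsilon)$. It therefore has a unique solution $\varrho(\epsilon,\theta)$ near $1$, holomorphic in $\epsilon$ on a fixed disc and continuous in $\theta$. Uniqueness gives $\varrho(-\epsilon,-\theta)=\varrho(\epsilon,\theta)$. Hence, of the two functions
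\[
I_0(\epsilon)=\frac1{n+1}\int_{\mathbb S^n}\varrho^{n+1}\,\mathrm d\theta,\qquad
I_1(\epsilon)=\frac1{n+2}\int_{\mathbb S^n}\varrho^{n+2}\,\theta\,\mathrm d\theta,
\]
the first is even and the second is odd. Polar integration over $\{f\le\epsilon^2/2\}$ gives
\begin{equation}\label{eq:moments}
t=\epsilon^2I_0(\epsilon)^{2/(n+1)},\qquad g=\epsilon I_1(\epsilon)/I_0(\epsilon).
\end{equation}
On a fixed disc, both are bounded holomorphic functions of $\epsilon^2$ that vanish at $0$. The first has derivative $I_0(0)^{2/(n+1)}$ there, a positive number depending only on $n$. Inverting it proves (i).

\step2{Finite smoothness}
Apply the local construction of Step~1 to the Taylor polynomial $\tilde f$ of $f$ of degree $s-1$. This yields $\tilde\varrho$, $\tilde t$ and $\tilde g=\tilde\Gamma(\tilde t)$. Since $f-\tilde f=O(\|x\|^s)$, we have $\varrho-\tilde\varrho=O(\epsilon^{s-2})$ for small real $\epsilon>0$. By \eqref{eq:moments}, $t-\tilde t=O(\epsilon^s)$ and $g-\tilde g=O(\epsilon^{s-1})$. Thus $g=\tilde\Gamma(t)+O(t^{(s-1)/2})$. Truncating $\tilde\Gamma$ at degree $m-1$ adds an error $O(t^m)$, and $m\ge(s-1)/2$.
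\end{proof}

\subsection{The algorithm and its convergence}

Write $g_j=g(x_j)$ and $t_j=t(x_j)$. Iteration $k$ of centroid extrapolation has two parts.
\begin{enumerate}
\item Let $z_k$ be the value at $t=0$ of the Lagrange polynomial through the pairs $(t_j,g_j)$. If $s=\infty$, use all $j\le k$. If $s<\infty$, use the last $m$ pairs, and take $z_k=g_k$ until $m$ pairs are available.
\item Let $x_{k+1}$ minimize $f$ on the line through $x_k$ and $z_k$.
\end{enumerate}
If $z_k-x_k\in T_k$, we replace $z_k$ by $g_k$. Every step then decreases $f$, so the nodes $t_j$ are distinct. An affine change of variables multiplies all $t_j$ by the same factor, which does not affect extrapolation to $t=0$.

\begin{theorem}[Order of centroid extrapolation]\label{thm:centroid}
For $3\le s\le\infty$, centroid extrapolation has order $\omega_s$ on $\F^s$.
\end{theorem}

\begin{proof}
Let $r_0$ be small. We assume inductively that $r_{j+1}\le r_j/2$ and $t_{j+1}\le t_j/2$ for $j<k$. In each case below we obtain $\|z_k\|=O(r_k^2)$. Then $f(z_k)<f(x_k)$, so $z_k$ is not replaced, and \eqref{eq:search} closes the induction.

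\step1{Finite smoothness}
Lemma~\ref{lem:centroid} gives $\|g_k\|=O(r_k^2)$, which covers $k<m-1$. Let $k\ge m-1$ and $\sigma=(s-1)/2$. Interpolation reproduces the polynomial $\Gamma$, and $\Gamma(0)=0$. The Lagrange weight of the node $t_j$ at $0$ satisfies
\[
\Bigl|\prod_{i\ne j}\frac{t_i}{t_i-t_j}\Bigr|\le2^m\prod_{j<i\le k}\frac{t_i}{t_j}.
\]
Therefore $\|z_k\|=O(\max_je_j)$, where $e_j=t_j^{\sigma-(k-j)}\prod_{j<i\le k}t_i$ and $k-m<j\le k$. For consecutive indices in this range, $e_{j-1}/e_j=(t_{j-1}/t_j)^{\sigma-(k-j+1)}\ge1$, because $k-j+1\le m-1<\sigma$. So the oldest node gives the maximum, and
\[
\|z_k\|=O\Bigl(\prod_{i=1}^m r_{k+1-i}^{\,c_i}\Bigr).
\]
Since $\sum_ic_i\ge2$, for a large constant $B$ the numbers $a_j=-\log(Br_j)$ satisfy $a_{k+1}\ge\sum_ic_ia_{k+1-i}$. For small $r_0$ we have $a_j\ge\omega_s^j$ when $j<m$. By \eqref{eq:omega}, the same holds for all $j$.

\step2{The analytic case}
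We may assume $t_0\le\delta/4$. Hermite's remainder formula reads
\[
\Gamma(0)-z_k=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\delta/2}\frac{\Gamma(\zeta)}{\zeta}\prod_{j\le k}\frac{-t_j}{\zeta-t_j}\,\mathrm d\zeta .
\]
Hence $\|z_k\|=O\bigl(\prod_{j\le k}(4t_j/\delta)\bigr)$, uniformly in $k$. For a large constant $B$, the numbers $a_j=-\log(Br_j)$ therefore satisfy $a_{k+1}\ge2\sum_{j\le k}a_j$. This gives $a_{k+1}\ge2\cdot3^ka_0$, and $a_0>0$ for small $r_0$.
\end{proof}

\section{Spherical models and the cubic barrier}\label{sec:sphere}

The lower bounds in Theorem~\ref{thm:B} come from objectives whose level sets are round spheres with moving centers. Each level set then reveals one point of the curve of centers, and the minimizer is the endpoint of that curve.

\subsection{Objectives with prescribed centers}

Let $p:[0,\infty)\to\R^{n+1}$ and put $U(y)=p(\|y\|^2)$. We call $p$ \emph{$\varepsilon_0$-small} in the following cases.
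\begin{itemize}
\item For $s<\infty$: $U=\sum_iU_i$, where each $U_i$ is smooth and supported in the closed unit ball, and $\sum_i\|U_i\|_*\le\varepsilon_0$. Here
\[
\|U\|_*:=\|U\|_{C^{s-1}}+\sup_y\|y\|\,\|D^sU(y)\| .
\]
\item For $s=\infty$: $p(t)=Q(1/(1+t))$, where $Q$ is holomorphic on $|w|<2$ and $\|Q\|\le\varepsilon_0$ there.
\end{itemize}

\begin{lemma}[Spherical model]\label{lem:sphere}
There is $M_0=M_0(n,s)$ with the following property. For every $0<\eta\le1$ there is $\varepsilon_0>0$ such that each $\varepsilon_0$-small curve $p$ defines a function $f_p\in\F^s(M_0)$ with $\|\nabla^2f_p-2I\|\le\eta$ everywhere and
\[
\{f_p=t\}=\{x:\|x-p(t)\|^2=t\}\qquad(t\ge0).
\]
If $s=\infty$, then $f_p$ is real analytic on $\R^{n+1}$.
\end{lemma}

In particular, $f_p$ has minimizer $p(0)$ and minimum $0$, and
\begin{equation}\label{eq:compare}
\tfrac12\sqrt{f_p(x)}\le\|x-p(0)\|\le2\sqrt{f_p(x)} .
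\end{equation}

\begin{proof}
\step1{Construction and convexity}
In both cases $U\in C^2$, and $\|DU\|$ and $\|y\|\,\|D^2U(y)\|$ are $O(\varepsilon_0)$ uniformly in $y$. For $s=\infty$ this follows from Cauchy's estimates for $Q$ and the decay of the derivatives of $1/(1+\|y\|^2)$. Hence $y\mapsto y+U(y)$ is a $C^2$ diffeomorphism of $\R^{n+1}$. It translates the sphere $\|y\|^2=t$ by $p(t)$.

Let $G$ be its inverse and put $f_p=\|G\|^2$. This function has the stated level sets. Moreover $DG=I+O(\varepsilon_0)$ and $\|G\|\,\|D^2G\|=O(\varepsilon_0)$, so
\[
\nabla^2f_p=2DG^\top DG+2\langle G,D^2G\rangle=2I+O(\varepsilon_0).
\]

\step2{Finite smoothness}
The map $U$ is $C^{s-1}$, and it is $C^s$ away from $0$. By uniform convergence, $\|y\|\,\|D^sU(y)\|\to0$ as $y\to0$. Thus $G$ is $C^{s-1}$ with bounded derivatives of orders $1,\dots,s-1$. Away from $p(0)$ it is $C^s$, with $\|D^sG\|=O(1+\|D^sU\circ G\|)$.

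By Leibniz' rule, $D^sf_p$ is $2\langle G,D^sG\rangle$ plus a polynomial in $DG,\dots,D^{s-1}G$. The first term is $O(\|G\|+\varepsilon_0)$ and tends to $0$ at $p(0)$. Hence $D^sf_p$ extends continuously to $p(0)$. Since $f_p\in C^{s-1}$, it follows that $f_p\in C^s$, with uniform bounds near $p(0)$.

\step3{The analytic case}
Here $U$ is real analytic, and so are $G$ and $f_p$. Also, $U$ extends holomorphically to the complex ball $\|y\|<\frac12$ with $\|U\|\le\varepsilon_0$. For small $\varepsilon_0$, the contraction principle extends $G$ holomorphically to the complex ball $\|x\|<\frac18$, with $\|G\|\le\frac14$. Since $\|p(0)\|\le\varepsilon_0$, Cauchy's estimates for $\sum_iG_i^2$ give $f_p\in\F^\infty(M_0)$.
\end{proof}

\begin{example}[YAND is exactly quadratic]
Take $s=\infty$ and $p(t)=\varepsilon\frac t{1+t}e_1$ with small $\varepsilon>0$. Start YAND with exact line search at $x_0=p(t_0)+\sqrt{t_0/2}\,(e_1+e_2)$, where $0<t_0\le1$, and put $t_k=f_p(x_k)$. The affine normal of a sphere is radial, so the $k$th search line passes through $p(t_k)$ and the run stays in the $(e_1,e_2)$-plane.

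Each search line is tangent to the next sphere. Consecutive lines are therefore orthogonal, and all of them meet the $e_1$-axis at $45^\circ$. Computing the distance from $p(t_{k+1})$ to the $k$th line gives
\[
\sqrt{t_{k+1}}=\|p(t_k)-p(t_{k+1})\|/\sqrt2 .
\]
Hence $0<\sqrt{t_{k+1}}\le\varepsilon t_k$ and $r_{k+1}/r_k^2\to\varepsilon/\sqrt2$. Smoothness alone does not raise the order of YAND.
\end{example}

\subsection{The lower bound}

\begin{theorem}[Lower bound for all Yau-type methods]\label{thm:lower}
Let $3\le s\le\infty$, $0<\eta\le1$ and $x_0\ne0$. For every Yau-type method there are $f\in\F^s(M_0)$ and $C>0$ such that all level sets of $f$ above its minimum are round spheres, $\|\nabla^2f-2I\|\le\eta$ everywhere, $r_0\le2\|x_0\|$, and
\[
r_k\ge\exp(-C\omega_s^k)\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
We start from $p_0=0$ and construct curves
\[
p_{k+1}=p_k+\varepsilon6^{-k}\beta_k\,v_k,
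\]
where $\beta_k$ is a scalar function and $v_k$ is a unit vector. Suppose that $x_0,\dots,x_k$ are the iterates on $f_{p_k}$ and that their levels $t_j=f_{p_k}(x_j)$ are positive. The levels need not be monotone or distinct.

\step1{A function vanishing at all observed levels}
For $s=\infty$, put
\[
\beta_k(t)=\prod_{j\le k}\Bigl(\frac1{1+t}-\frac1{1+t_j}\Bigr).
\]
As a polynomial in $w=1/(1+t)$, it is bounded by $3^{k+1}$ on $|w|<2$. Also $\beta_k(0)\ge2^{-k-1}\prod_{j\le k}\min\{t_j,1\}$.

For $s<\infty$, append $m$ ones to the list $t_0,\dots,t_k$, and let $\tau_1\le\dots\le\tau_m$ be its $m$ smallest entries. Fix a smooth function $\chi$ on $\R$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Put
\[
\beta_k(t)=\tau_m^{c_m/2}\,\chi(t/\tau_m)\prod_{i<m}(\tau_i-t),\qquad\text{so that}\quad\beta_k(0)=\prod_{i\le m}\tau_i^{c_i/2}.
\]
We have $\beta_k(\|y\|^2)=\tau_m^{(s-1)/2}\,\Theta(y/\sqrt{\tau_m})$, where
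\[
\Theta(y)=\chi(\|y\|^2)\prod_{i<m}(\tau_i/\tau_m-\|y\|^2)
\]
is supported in the closed unit ball and has uniformly bounded $C^s$ norm. Since $\tau_m\le1$, the norm $\|\beta_k(\|\cdot\|^2)\|_*$ is bounded in terms of $n$ and $s$.

In both cases $\beta_k(t_j)=0$ for all $j\le k$. For a sufficiently small fixed $\varepsilon>0$, all the curves $p_k$ and their limit are $\varepsilon_0$-small.

\step2{Moving the minimizer away from the search set}
The data at $x_0,\dots,x_k$ determine $A_k$. Take a hyperplane containing $A_k$, and orient its unit normal $v_k$ so that $\langle v_k,p_k(0)-x\rangle\ge0$ for $x$ in the hyperplane. This defines $p_{k+1}$.

Since $p_{k+1}(t_j)=p_k(t_j)$, the spheres $\Lv_j$ and the sublevel sets that they bound are unchanged for $j\le k$. For $1\le j\le k$, the point $x_j$ is still the only point of $A_{j-1}$ in the $j$th sublevel set. Hence the method produces the same $x_0,\dots,x_k$ and $A_k$ on $f_{p_{k+1}}$. Let $x_{k+1}$ be its next iterate and $t_{k+1}$ the level of that iterate. By \eqref{eq:compare},
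\begin{equation}\label{eq:next}
2\sqrt{t_{k+1}}\ge\|x_{k+1}-p_{k+1}(0)\|\ge\varepsilon6^{-k}\beta_k(0)>0 .
\end{equation}
This completes the induction. The limit curve $p$ satisfies $p(t_j)=p_j(t_j)$ for all $j$. By the same argument, $(x_j)$ is the run on $f=f_p$, and $f(x_j)=t_j$.

\step3{The recursion}
Put $a_j=\max\{0,-\frac12\log t_j\}$. Let $a_{(i)}$ be the $i$th largest of $a_0,\dots,a_k$, with $a_{(i)}=0$ for $i>k+1$. By Step~1 and \eqref{eq:next}, there is a constant $C_1>0$ such that
\[
a_{k+1}\le C_1(k+1)+\sum_{i\ge1}c_i\,a_{(i)} .
\]
Define $\bar a_j=0$ for $j<0$, $\bar a_0=a_0$, and $\bar a_{k+1}=C_1(k+1)+\sum_ic_i\bar a_{k+1-i}$. This sequence is nondecreasing, because $c_1=2$. If $a_j\le\bar a_j$ for all $j\le k$, then $a_{(i)}\le\bar a_{k+1-i}$, and so $a_{k+1}\le\bar a_{k+1}$.

Finally, let $B_k=\max_{j\le k}\bar a_j\omega_s^{-j}$. By \eqref{eq:omega}, $B_{k+1}\le B_k+C_1(k+1)\omega_s^{-k-1}$. Hence $a_k=O(\omega_s^k)$. The theorem follows from \eqref{eq:compare} and $t_0=\|x_0\|^2$.
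\end{proof}

\begin{remark}[Scope of the lower bounds]
Theorems~\ref{thm:lower3} and~\ref{thm:lower} do not apply to Halley's method or to higher-order Taylor methods. Those use higher derivatives of $f$ across the level set, which describe the neighboring level sets as well. The derivative formula for the affine normal in \cite{CCY,NSY} also contains such derivatives, but the resulting line depends only on the $3$-jet of one level set.
\end{remark}

\section{Conclusion}\label{sec:end}

Among deterministic Yau-type methods with exact searches, the quadratic order of YAND is optimal for strongly convex $C^3$ objectives. With one more derivative, the same geometric data and the same kind of line search support order $2.2055\ldots$ and no more. Entire level sets support order $\omega_s$ on $C^s$ objectives and order $3$ on analytic ones, and these limits already hold for nearly concentric spheres.

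Several questions remain open. For $s\ge5$, our results place the optimal order of third-order methods between $\varsigma$ and $\omega_s$, and we do not know whether it depends on the dimension. We have not treated randomized rules or inexact searches. Finally, our orders count iterations and not arithmetic work. In particular, the centroid method presupposes exact moments, which are expensive to compute in high dimension.

\end{document}
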